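\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf\Large A short proof of the minimax rate for multi-reference
alignment with collision-free signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-reference alignment (MRA) one estimates a signal from $n$ randomly
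shifted copies observed in Gaussian noise of level $\sigma$. Ghosh, Mukherjee
and Pan identified $\sigma^2/\sqrt n$ as the minimax rate for collision-free
signals. We give a short, self-contained proof. Two explicit ratios of moments
recover the signal, and a variance bound then gives the rate. One $\chi^2$
estimate gives the matching lower bound. At complex parameter values, the same
estimate gives optimality and concentration of the restricted maximum likelihood
estimator, without empirical process theory.

The argument covers $n\gtrsim\sigma^6\log\sigma$, where the original one needs
$n\gtrsim\sigma^{18}$, and we show that this threshold cannot be lowered. It
also covers the later dihedral version of the theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The model}

Multi-reference alignment asks for a signal that is seen only after unknown
cyclic shifts and the addition of noise. It is a standard test case for imaging
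problems with unknown poses, cryo-electron microscopy among them. Index the
coordinates of $\R^L$ by $\Z/L\Z$, and let $\mathcal R$ be the group of cyclic
shifts. The data $X_1,\dots,X_n$ are independent copies of
\[
X=G\theta+\sigma\xi ,
\]
where $G$ is uniform on $\mathcal R$, the noise $\xi\sim\mathcal N(0,I_L)$ is
independent of $G$, and $\sigma$ is known. The loss is
$\rho(\theta,\phi)=\min_{G\in\mathcal R}\norm{\theta-G\phi}$. The regime of
interest is that of large $\sigma$. We assume $\sigma\ge1$; by rescaling, any
other fixed positive threshold would do.

\subsection{Earlier work on rates and sparsity}

At high noise, generic signals require of order $\sigma^6$ samples
\cite{BNR,PWBRS}. Ghosh and Rigollet \cite{GR} showed that, at a fixed
collision-free signal, the restricted maximum likelihood estimator (MLE) has
error $O_p(\sigma^2/\sqrt n)$ as $n\to\infty$. The minimax theorem is due to
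Ghosh, Mukherjee and Pan \cite{GMP}. Their proof uses a comparison of
Kullback--Leibler divergences with moment tensors, obtained by
hypercontractivity. It also needs a compactness argument and the Hessian and
chaining estimates of \cite{BNR}.

The simplest earlier proof that we know is in the revision \cite{GMMP} of that
paper. The revision points out that second moments cannot distinguish a signal
from its reflection. It therefore passes to the dihedral group and to a smaller
class of signals. Its proof rests on a uniform bound for the empirical Hessian,
a compactness argument and the Bekir--Golomb theorem \cite{BG}, with a further
martingale argument for concentration. We keep the original cyclic model and
signal class, for which we need none of these tools. Appendix~\ref{app} derives
the revised theorems as well.

Balanov, Bendory and Edidin \cite{BBE} show, for general weak-signal models
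under regularity assumptions, that locating a parameter and refining it may be
governed by moments of different orders. The two scales $\sigma^6$ and $\sigma^4$
below are an instance of this phenomenon.

\subsection{The class of collision-free signals}

A signal $\theta$ is \emph{collision-free} if the differences $i-j\in\Z/L\Z$,
over ordered pairs of distinct points of $\supp\theta$, are all different. Fix
$0<m<M$ and $s_0\ge3$. Let $\cT$ be the set of collision-free signals with at
least $s_0$ nonzero entries, each of modulus in $[m,M]$. This set is compact,
and we assume that it is nonempty. Let $\cT_s$ consist of its members with
exactly $s$ nonzero entries.

The class in \cite{GMP} has $s_0=\max\{7,(2+\epsilon)M^2/m^2\}$. It also carries
the constraint $\norm\theta\le\sigma$, which is automatic once
$\sigma\ge M\sqrt L$. In any case our upper bounds hold, with the same proofs,
when $\cT$ is replaced by any closed subset. The condition $m<M$ is needed for
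the lower bound, since otherwise $\cT$ is finite.

As in \cite{GMP}, we regard $L,m,M$ as fixed. The letters $c,C$ denote positive
constants that depend only on these three numbers and may change between
occurrences. In particular, they do not depend on $n$, $\sigma$, $s$ or the
signal.

\subsection{Main Results}

Let $f_\theta$ be the density of $X$. The restricted MLE $\tilde\theta_n$ is any
measurable maximizer of $\prod_{i\le n}f_\phi(X_i)$ over $\phi\in\cT$. Put
\[
r=\min\{1,\sigma^2/\sqrt n\}.
\]
The following four theorems hold for all $n\ge1$ and $\sigma\ge1$. They
correspond, in order, to Theorems 1.4.1--1.4.4 of \cite{GMP}.

\begin{theorem}\label{thm:main}
The minimax risk
$\mathfrak R=\inf_{\hat\theta_n}\sup_{\theta\in\cT}
\E_\theta\,\rho(\hat\theta_n,\theta)$ satisfies
\begin{equation}\label{eq:main}
c\big(r+e^{-Cn/\sigma^6}\big)\le\mathfrak R\le C\big(r+e^{-cn/\sigma^6}\big).
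\end{equation}
In particular, there is $C_0=C_0(L,m,M)$ such that
\[
\mathfrak R\asymp\frac{\sigma^2}{\sqrt n}
\qquad\text{whenever } n\ge C_0\,\sigma^6\log(2\sigma).
\]
\end{theorem}

The statement in \cite{GMP} names no range of $n$. The upper bound proved there
has a remainder $\sigma^{11}/n$, so it yields the rate for
$n\gtrsim\sigma^{18}$. With no restriction on $n$ the statement would be false.
Indeed, take $n=\lceil\kappa\sigma^6\log\sigma\rceil$ with $\kappa>0$ small, and
let $\sigma\to\infty$. Then \eqref{eq:main} gives
$\mathfrak R\ge c\sigma^{-1/2}$, while $\sigma^2/\sqrt n=o(\sigma^{-1})$. So the
threshold in Theorem~\ref{thm:main} is optimal up to the value of $C_0$.

\begin{theorem}\label{thm:conc}
For all $\theta\in\cT$ and $\delta>0$,
\[
P_\theta\big(\rho(\tilde\theta_n,\theta)\ge\delta\big)
\le C\exp\Big(-cn\min\Big\{\frac{\delta^2}{\sigma^4},\frac1{\sigma^6}\Big\}\Big).
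\]
\end{theorem}

For $\delta<2M\sqrt L$ this implies the bound
$C\sigma^{5s}\delta^{-2s}\exp(-cn\delta^4/\sigma^{12})$ of \cite{GMP}. The two
halves of Theorem~\ref{thm:main} take the following more precise forms.

\begin{theorem}\label{thm:upper}
For all $\theta\in\cT$,
\[
\E_\theta\,\rho(\tilde\theta_n,\theta)\le C\big(r+e^{-cn/\sigma^6}\big)
\le C\Big(\frac{\sigma^2}{\sqrt n}+\frac{\sigma^6}{n}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
If $\cT_s\ne\emptyset$, then every estimator $\hat\theta_n$ satisfies
\[
\sup_{\theta\in\cT_s}\E_\theta\,\rho(\hat\theta_n,\theta)
\ge c\big(r+e^{-Cn/\sigma^6}\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems \ref{thm:upper} and \ref{thm:lower} give \eqref{eq:main}. Suppose that
$x=n/\sigma^6\ge C_0\log(2\sigma)$ with $C_0$ large. Then
$r=\sigma^2/\sqrt n=\sigma^{-1}x^{-1/2}$ and
$e^{-cx}\le\sigma^{-1}e^{-cx/2}\le Cr$.
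\end{proof}

Section~\ref{sec:prelim} contains three lemmas. Sections \ref{sec:upper},
\ref{sec:lower} and \ref{sec:conc} prove Theorems \ref{thm:upper},
\ref{thm:lower} and \ref{thm:conc}. A reader who wants only the minimax rate for
$n\ge\sigma^8$, which includes the range of \cite{GMP}, can skip
Lemma~\ref{lem:hell} and Sections \ref{sec:mle} and \ref{sec:conc}, and take all
parameters to be real.

\section{Preliminaries}\label{sec:prelim}

\subsection{Divergences and Moments}

We use only products of distinct coordinates, since these need no correction for
the noise. For a set $I\subset\Z/L\Z$ with $1\le|I|\le3$, put
\[
x^I=\prod_{i\in I}x(i),\qquad \mu_I(\theta)=\E\big[(G\theta)^I\big].
\]
We write $\mu_{ij}$ for $\mu_{\{i,j\}}$, and so on. Note that $\mu_i(\theta)$ is
the average $\av(\theta)=L^{-1}\sum_j\theta(j)$.

Let $F(x)$ be the vector with entries $(x/\sigma)^I$. The coordinates of $\xi$
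are independent and centred, so $\E_\theta F(X)$ has entries
$\sigma^{-|I|}\mu_I(\theta)$. For $\theta\in\cT$, the vector $X/\sigma$ is a
bounded vector plus a standard Gaussian, so $\E_\theta\norm{F(X)}^2\le C$.
Define the pseudometric
\[
\Delta(\theta,\phi)=\norm{\E_\theta F-\E_\phi F}.
\]
By construction,
\begin{equation}\label{eq:mu}
|\mu_I(\theta)-\mu_I(\phi)|\le\sigma^{|I|}\Delta(\theta,\phi).
\end{equation}
As in \cite{BNR}, a polynomial statistic separates the distributions.

\begin{lemma}\label{lem:hell}
For $\theta,\phi\in\cT$ we have
$\int\sqrt{f_\theta f_\phi}\le\exp(-c\Delta(\theta,\phi)^2)$.
\end{lemma}

\begin{proof}
Apply Cauchy--Schwarz to $\int F\,(f_\theta-f_\phi)$:
\[
\Delta(\theta,\phi)^2
\le\int\norm F^2\big(\sqrt{f_\theta}+\sqrt{f_\phi}\big)^2
\int\big(\sqrt{f_\theta}-\sqrt{f_\phi}\big)^2
\le C\Big(1-\int\sqrt{f_\theta f_\phi}\Big).\qedhere
\]
\end{proof}

For a bound in the other direction, write the density as
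\[
f_z(x)=f_0(x)\,g(x/\sigma,z/\sigma),\qquad
g(y,u)=\E_G\exp\big(y^TGu-\tfrac12u^Tu\big).
\]
This formula, read without complex conjugation, is an entire function of
$z\in\CC^L$, and $\int f_z=1$ for every $z$. For real $\phi$ define
\[
\chi^2(z,\phi)=\int\frac{|f_z-f_\phi|^2}{f_\phi}=\int\frac{|f_z|^2}{f_\phi}-1 .
\]
As in \cite[Proposition 2.3.1]{GMMP}, we give extra weight to the mean. We do so
through the norm
\[
\norm v_\sigma=\frac{|\av(v)|}{\sigma}+\frac{\norm v}{\sigma^2},
\qquad v\in\CC^L .
\]

\begin{lemma}\label{lem:chi}
Let $\phi\in\cT$.
\begin{enumerate}
\item If $v\in\CC^L$ and $\norm v\le1$, then
$\chi^2(\phi+v,\phi)\le C\norm v_\sigma^2$.
\item The reflection $\check\phi(i)=\phi(-i)$ satisfies
$\chi^2(\check\phi,\phi)\le C\sigma^{-6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the ball $\norm u\le(M\sqrt L+1)/\sigma$. There the $u$-derivatives
of $g$ of order at most three are bounded by $Ce^{C\norm y}$, and
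$g(y,u)\ge ce^{-C\norm y}$ for real $u$. The latter bound gives
\begin{equation}\label{eq:chi}
\chi^2(z,\phi)\le
C\,\E\Big[e^{C\norm\xi}\,\big|g(\xi,z/\sigma)-g(\xi,\phi/\sigma)\big|^2\Big].
\end{equation}
The quadratic Taylor polynomial of $g(y,\cdot)$ at $0$ is
\begin{equation}\label{eq:taylor}
1+L\av(y)\av(u)+\tfrac12\,y^T\E\big[(Gu)(Gu)^T\big]y-\tfrac12u^Tu .
\end{equation}

(i) The derivative of $g(y,\cdot)$ in the direction $v/\sigma$ equals
$L\av(y)\av(v)/\sigma$ at $0$. Within the ball it differs from this value by at
most $Ce^{C\norm y}\norm v/\sigma^2$. So for $z=\phi+v$ the difference in
\eqref{eq:chi} is at most $Ce^{C\norm\xi}\norm v_\sigma$. Since
$\E e^{C\norm\xi}<\infty$, the claim follows.

(ii) The entries $L^{-1}\sum_\ell u(i+\ell)u(j+\ell)$ of $\E[(Gu)(Gu)^T]$ do not
change when $u$ is reflected, and hence neither does \eqref{eq:taylor}. By
Taylor's theorem, for $z=\check\phi$ the difference in \eqref{eq:chi} is at most
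$Ce^{C\norm\xi}\sigma^{-3}$.
\end{proof}

\subsection{Collision-Free Signals}

Let $\sgn\theta\in\{-1,0,1\}^L$ be the sign pattern of $\theta$; it records the
support too. Third moments are needed only to find this discrete object, after
which second moments give the magnitudes. Both formulas below have precedents.
Amplitudes are recovered from their pairwise products in \cite{RCLV}, and a
signal on a line is read off a ratio of third and second moments in
\cite[Section 5]{BBLLS}. Identifiability from the third moment is shown in
\cite[Section 2.3]{GMP}.

\begin{lemma}\label{lem:inv}
Let $\theta,\phi\in\cT$ and $c_0=\min\{m^2,m^3\}/L$.
\begin{enumerate}
\item If $\sgn\theta=\sgn\phi$, then
$\norm{\theta-\phi}\le C\max_{i\ne j}|\mu_{ij}(\theta)-\mu_{ij}(\phi)|$ and
$\norm{\theta-\phi}_\sigma\le C\Delta(\theta,\phi)$.
\item If $\Delta(\theta,\phi)<c_0\sigma^{-3}$, then
$\rho(\theta,\phi)\le C\sigma^2\Delta(\theta,\phi)$.
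\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero shift cannot move two points of a collision-free support into that
support. Therefore
\begin{equation}\label{eq:key}
L\mu_I(\theta)=\theta^I\qquad
\text{whenever $I$ contains two points of $\supp\theta$.}
\end{equation}

(i) For distinct $i,j,k$ in the common support, \eqref{eq:key} gives
\[
\theta(i)^2=\frac{L\mu_{ij}(\theta)\cdot L\mu_{ik}(\theta)}{L\mu_{jk}(\theta)},
\]
and likewise for $\phi$. The function $\sqrt{xy/z}$ is Lipschitz on
$[m^2,M^2]^3$, and $\theta(i)$ and $\phi(i)$ have the same sign. This proves the
first bound. The second follows from it and \eqref{eq:mu}, since $\mu_i=\av$.

(ii) Let $|I|\in\{2,3\}$. By \eqref{eq:key} and shift invariance, every nonzero
value of $\mu_I$ on $\cT$ has modulus at least $c_0$. So \eqref{eq:mu} forces
$\sgn\mu_I(\theta)=\sgn\mu_I(\phi)$. Pick distinct $i,j\in\supp\theta$. Then
$\mu_{ij}(\phi)\ne0$, and after shifting $\phi$ we may assume
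$i,j\in\supp\phi$. For every $k\notin\{i,j\}$, \eqref{eq:key} now gives
\[
\theta(k)=\frac{\mu_{ijk}(\theta)}{\mu_{ij}(\theta)},\qquad
\phi(k)=\frac{\mu_{ijk}(\phi)}{\mu_{ij}(\phi)} .
\]
Thus the two sign patterns agree outside $\{i,j\}$. In particular the supports
share a third point $k$. The same formulas with $i,j,k$ permuted show that the
signs agree at $i$ and $j$ too. Now apply (i).
\end{proof}

\section{Uniform Rates of Convergence}\label{sec:upper}

Since $\rho$ is bounded on $\cT$, Lemma~\ref{lem:inv}(ii) gives, for all
$\theta,\phi\in\cT$,
\begin{equation}\label{eq:rho}
\rho(\phi,\theta)\le C\sigma^2\Delta(\phi,\theta)
+C\,\mathbf 1\{\Delta(\phi,\theta)\ge c_0\sigma^{-3}\}.
\end{equation}
It remains to estimate $\theta$ to within $n^{-1/2}$ in the distance $\Delta$.

\subsection{Matching Moments}\label{sec:mom}

Let $\bar F=n^{-1}\sum_iF(X_i)$, and let $\hat\theta_n$ minimize
$\norm{\bar F-\E_\phi F}$ over $\phi\in\cT$. Then
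$\Delta(\hat\theta_n,\theta)\le2\norm{\bar F-\E_\theta F}$, so
$\E_\theta\Delta(\hat\theta_n,\theta)^2\le C/n$. By \eqref{eq:rho} and Markov's
inequality,
\[
\E_\theta\,\rho(\hat\theta_n,\theta)
\le C\Big(\frac{\sigma^2}{\sqrt n}+\frac{\sigma^6}{n}\Big).
\]
This already proves $\mathfrak R\le C\sigma^2/\sqrt n$ for $n\ge\sigma^8$.

\subsection{The Maximum Likelihood Estimator}\label{sec:mle}

We follow the classical plan of bounding the square root of the likelihood ratio
on shells around the truth \cite[Chapter I, Section 5]{IH}. The costly step is
usually the passage from one parameter value to a supremum over the shell. Here
the likelihood ratio is entire in the parameter, so its value at any point is
controlled by an average, and Tonelli's theorem does the rest. See
\cite{Wat,HSW} for other uses of holomorphic extension in likelihood theory.

The only fact we need from complex analysis is the following
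\cite[Theorem 17.3]{Rud}: if $h$ is entire on $\CC$, then $|h(0)|^{1/2}$ is at
most the mean of $|h|^{1/2}$ over the unit circle.

\begin{proposition}\label{prop:mle}
If $n\ge\sigma^4$, then for all $\theta\in\cT$ and $t\ge0$,
\[
P_\theta\big(\sqrt n\,\Delta(\tilde\theta_n,\theta)\ge t\big)\le Ce^{-ct^2}.
\]
\end{proposition}

\begin{proof}
For $z\in\CC^L$ and integers $k\ge0$, put
\begin{gather*}
\Lambda(z)=\prod_{i=1}^n\frac{f_z(X_i)}{f_\theta(X_i)},\qquad
B=\{v\in\CC^L:\norm v_\sigma<n^{-1/2}\},\\
U_k=\{\phi\in\cT:k\le\sqrt n\,\Delta(\phi,\theta)<k+1\}.
\end{gather*}
Apply the fact above to $h(w)=\Lambda(\tilde\theta_n+wv)$ and average over
$v\in B$. Multiplication by a unit complex number preserves $B$ and Lebesgue
measure, and $\Lambda(\tilde\theta_n)\ge\Lambda(\theta)=1$. Hence
\[
1\le\frac1{\vol B}\int_{\tilde\theta_n+B}|\Lambda(z)|^{1/2}\,dz .
\]
On the event $\tilde\theta_n\in U_k$, the domain of integration lies in the
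nonrandom open set $U_k+B$. Taking expectations gives
\begin{equation}\label{eq:shell}
P_\theta(\tilde\theta_n\in U_k)
\le\frac1{\vol B}\int_{U_k+B}\E_\theta|\Lambda(z)|^{1/2}\,dz .
\end{equation}

\emph{The integrand.} Let $z\in\phi+B$ with $\phi\in U_k$. Then
$\norm{z-\phi}\le\sigma^2/\sqrt n\le1$, so $\chi^2(z,\phi)\le C/n$ by
Lemma~\ref{lem:chi}(i). Write
\[
\sqrt{|f_z|f_\theta}=\big(|f_z|^2/f_\phi\big)^{1/4}
\big(\sqrt{f_\phi f_\theta}\big)^{1/2}f_\theta^{1/4}.
\]
H\"older's inequality with exponents $4,2,4$ and Lemma~\ref{lem:hell} give
\[
\E_\theta|\Lambda(z)|^{1/2}=\Big(\int\sqrt{|f_z|f_\theta}\Big)^n
\le\big(1+\chi^2(z,\phi)\big)^{n/4}\Big(\int\sqrt{f_\phi f_\theta}\Big)^{n/2}
\le Ce^{-ck^2}.
\]

\emph{The volume.} Any two points of $U_k$ are within $2(k+1)/\sqrt n$ of each
other in $\Delta$. If they have the same sign pattern, Lemma~\ref{lem:inv}(i)
puts their difference in $C(k+1)B$. So $U_k+B$ is covered by at most $3^L$
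translates of $C(k+1)B$, and $\vol(U_k+B)\le C(k+1)^{2L}\vol B$.

Thus \eqref{eq:shell} is at most $C(k+1)^{2L}e^{-ck^2}$. Sum over
$k\ge\lfloor t\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n<\sigma^4$, then $r=1$ and the claim holds because $\rho$ is bounded.
Otherwise Proposition~\ref{prop:mle} gives
$\E_\theta\Delta(\tilde\theta_n,\theta)\le C/\sqrt n$ and
$P_\theta(\Delta(\tilde\theta_n,\theta)\ge c_0\sigma^{-3})\le Ce^{-cn/\sigma^6}$.
Insert these bounds in \eqref{eq:rho}.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Let $\psi,\phi\in\cT_s$, and let $p,q$ be the
respective densities of the whole sample. By the triangle inequality, the risks
of $\hat\theta_n$ at $\psi$ and at $\phi$ add up to at least
$\rho(\psi,\phi)\int\min\{p,q\}$. By Cauchy--Schwarz,
\[
\Big(\int\min\{p,q\}\Big)^{-1}\le\int\frac{p^2}{\min\{p,q\}}
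\le1+\big(1+\chi^2(\psi,\phi)\big)^n\le2e^{n\chi^2(\psi,\phi)} .
\]
Therefore
\begin{equation}\label{eq:lecam}
\sup_{\theta\in\cT_s}\E_\theta\,\rho(\hat\theta_n,\theta)
\ge\tfrac14\,\rho(\psi,\phi)\,e^{-n\chi^2(\psi,\phi)} .
\end{equation}
Let $S$ be the support of a signal in $\cT_s$, and let $\phi=a\mathbf 1_S$ with
$a=(m+M)/2$. We make two choices of $\psi$.

First, as in \cite[Section 4]{GMMP}, let $\psi=\phi+br(e_i-e_j)$, where
$i,j\in S$ are distinct and $b=\min\{\frac12,a-m,M-a\}$. Then $\psi\in\cT_s$.
Every entry of $\phi$ is $0$ or $a$, while $\psi(i)=a+br$, so
$\rho(\psi,\phi)\ge br$. Since $\av(\psi-\phi)=0$, Lemma~\ref{lem:chi}(i) gives
$n\chi^2(\psi,\phi)\le Cnr^2/\sigma^4\le C$. So \eqref{eq:lecam} is at least
$cr$.

Second, let $\psi=\check\phi\in\cT_s$. Its support $-S$ is not a translate of
$S$. For suppose that $S=t-S$, and choose $i\in S$ and
$j\in S\setminus\{i,t-i\}$. Then $(i,j)$ and $(t-j,t-i)$ are different pairs in
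$S$ with the same nonzero difference, which is impossible. Hence
$\rho(\psi,\phi)\ge m$, and by Lemma~\ref{lem:chi}(ii), \eqref{eq:lecam} is at
least $ce^{-Cn/\sigma^6}$. Averaging the two bounds finishes the proof.
\end{proof}

\section{Concentration of the Restricted MLE}\label{sec:conc}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
If $n<\sigma^4$, then $n/\sigma^6<1$ and the bound is trivial for large $C$. Let
$n\ge\sigma^4$. By Lemma~\ref{lem:inv}(ii), the event
$\rho(\tilde\theta_n,\theta)\ge\delta$ implies
$\Delta(\tilde\theta_n,\theta)\ge c\min\{\delta\sigma^{-2},\sigma^{-3}\}$. Apply
Proposition~\ref{prop:mle}.
\end{proof}

\appendix
\section{The Dihedral Model}\label{app}

Nothing above depends on this appendix. Following \cite{GMMP}, let $\mathcal R$
now be the group generated by the shifts and the reflection, in both the model
and the loss. Let $s_0\ge7$ and $\eta>0$. Let $\cT'$ consist of the signals in
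$\cT$ with $|\sum_i\theta(i)|\ge\eta$ whose support lies in a translate of
$\{0,\dots,\lfloor D/2\rfloor\}$, where $D\le L$ is fixed. An upper limit on the
sparsity may also be imposed. The MLE is taken over $\cT'$, and constants may now
depend on $\eta$. The four theorems of \cite{GMMP} are contained in the
following statement.

\begin{theorem}
For all $n\ge1$, $\sigma\ge1$, $t\ge0$ and $\theta\in\cT'$,
\[
P_\theta\big(\rho(\tilde\theta_n,\theta)\ge t\sigma^2/\sqrt n\big)\le Ce^{-ct^2},
\qquad \E_\theta\,\rho(\tilde\theta_n,\theta)\le Cr .
\]
If $\cT'\cap\cT_s\ne\emptyset$ and $\eta<sM$, then the minimax risk over
$\cT'\cap\cT_s$ is at least $cr$.
\end{theorem}

As in \cite{GMMP}, supports are identified by the theorem of Bekir and Golomb
\cite{BG}. It states that two finite sets of at least seven integers, each with
distinct pairwise distances, are congruent under a translation or a reflection
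if they have the same set of distances.

\begin{proof}
The averages $\E[Gu]$ and $\E[(Gu)(Gu)^T]$ are the same for the two groups. So
Lemmas \ref{lem:hell}, \ref{lem:chi} and \ref{lem:inv}(i) remain valid, and with
them Proposition~\ref{prop:mle} and \eqref{eq:lecam}. The lower bound follows
from the first pair in Section~\ref{sec:lower}, with
$\max\{m,\eta/s\}<a<M$. The upper bounds are trivial for $n<\sigma^4$, since
$\rho$ is bounded. For $n\ge\sigma^4$ they follow from
Proposition~\ref{prop:mle} once we show that
\[
\rho(\theta,\phi)\le C\varepsilon\qquad\text{for }\theta,\phi\in\cT',
\text{ where }\varepsilon=\sigma^2\Delta(\theta,\phi).
\]

We may assume that $\varepsilon$ is below a small constant. As in
Lemma~\ref{lem:inv}(ii), we then have
$\sgn\mu_{ij}(\theta)=\sgn\mu_{ij}(\phi)$ for all $i\ne j$, so the two supports
have the same differences modulo $L$. Translate each support into
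$\{0,\dots,\lfloor L/2\rfloor\}$. There, two points whose difference is
$d\in\{1,\dots,L-1\}$ modulo $L$ lie at distance $\min\{d,L-d\}$. So the
Bekir--Golomb theorem applies, and after acting on $\phi$ by $\mathcal R$ we may
assume that the supports coincide.

By \eqref{eq:key} for pairs, $\theta(i)\theta(j)$ and $\phi(i)\phi(j)$ have the
same sign for all $i\ne j$. Hence $\sgn\phi=\pm\sgn\theta$. Suppose that the
sign is negative. Since $\mu_{ij}(-\phi)=\mu_{ij}(\phi)$,
Lemma~\ref{lem:inv}(i) gives $\norm{\theta+\phi}\le C\varepsilon$. Together with
\eqref{eq:mu}, this yields
\[
2\eta/L\le|\av(\theta+\phi)|+|\av(\theta-\phi)|\le C\varepsilon ,
\]
which is impossible for small $\varepsilon$. So $\sgn\phi=\sgn\theta$, and
Lemma~\ref{lem:inv}(i) gives $\rho(\theta,\phi)\le C\varepsilon$.
\end{proof}

\end{document}
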